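# Detecting Unknown Submanifolds of Any Dimension in Noise and in Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden submanifold model describes data in which a weak signal is concentrated near an unknown smooth surface, the remainder being Gaussian noise or uniformly scattered points. The usual way to detect such a signal is to fit a submanifold to the data and test along the fit. Arias-Castro, Candès and Durand showed that this method is optimal, up to a logarithmic factor, for curves in Gaussian noise. They left the case of higher-dimensional surfaces open. We consider submanifolds of dimension $p$, codimension $q$, and Hölder smoothness $\alpha>1$. Unless $\alpha$ is an integer and $p=\alpha q$, we determine the minimax detection threshold up to constant factors, in both models and for every thickness. For example, the number of points needed to reveal a submanifold among $n$ uniform points is of order $n^{\min\{1/2,\,p/(p+\alpha q)\}}$. In the excluded cases we show that the threshold falls by a polylogarithmic factor. We determine this factor in the principal such case, surfaces of bounded curvature in $\mathbb R^3$, for which order $\sqrt{n/\log n}$ points are necessary and sufficient. The optimal test then fits only a sparse collection of patches on which the Laplacian of the surface is nearly maximal.

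## 1 Introduction

Manifold learning presupposes that the data contain a manifold. When most observations are noise, the first question is whether the presence of a manifold can be established at all. Two models for this question have received sustained attention. In one, the mean of a Gaussian field is raised on a thin tube around an unknown submanifold [1, 5]. In the other, a few points drawn from an unknown submanifold are mixed with many uniformly distributed points [3, 4, 5]. The standard procedure in both models is the scan test, which finds the submanifold that best fits the data and asks whether the fit is too good to be accidental.

The performance of the scan test is well understood. Much less is known about whether other tests can do better. In the Gaussian model, Arias-Castro, Candès and Durand [1, Proposition 3] proved that the scan test is optimal for curves of smoothness at least $2$, up to a logarithmic factor. Their proof reduces the problem to the detection of a lattice path [2], and they state that they do not know how to extend it to surfaces of dimension $2$ or more. That is the problem addressed here.

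For point clouds, it is known that $n$ uniform points place order $n^{p/(p+\alpha q)}$ points on the best-fitting submanifold [4, 5], so the scan test succeeds above that level. For planar curves, the same order is given in [3] as the limit of detectability. We know of no earlier lower bound that covers all tests in general dimensions. The existence of a good accidental fit does not by itself supply one, and we will see that this order is not always the threshold.

We find three regimes. If $p<\alpha q$, then the rate of the scan test is optimal, with no logarithmic loss. If $p>\alpha q$, then fitting fine detail is wasteful and a very coarse fit is optimal. If $p=\alpha q$, then the two rates coincide, and they are optimal if and only if $\alpha$ is not an integer. Surfaces of bounded curvature in $\mathbb R^3$ belong to the integer case, and we obtain their exact rate with a new test.

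Our lower bounds use a random submanifold that is perturbed independently at every scale, like the unpredictable paths of [8, 13]. Arguments for paths condition on the past, a notion that surfaces lack. We instead arrange each finite set of points in a tree and bound the joint density of the submanifold at those points. The bound exploits random slopes as well as random heights, which is what eliminates the logarithms.

Section 2 specifies the models. Section 3 analyzes scan tests, and Section 4 constructs the test for surfaces in $\mathbb R^3$. Section 5 studies the random submanifold. Section 6 derives the lower bound and states the resulting thresholds. Section 7 describes what remains unresolved.

## 2 Hidden Submanifold Models

Fix integers $p,q\ge1$ and real numbers $\alpha>1$ and $\kappa>0$, and set $d=p+q$. For vectors, $|\cdot|$ is the maximum norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p,q,\alpha,\kappa$ and, where one is present, an error probability $\delta\in(0,1)$.

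**Definition 1 (Hölder class).** Let $b$ be the largest integer strictly less than $\alpha$. The class $\mathcal F$ consists of the functions $f:[0,1]^p\to[1/4,3/4]^q$ whose partial derivatives of orders $1,\dots,b$ are bounded by $\kappa$, and whose partial derivatives of order $b$ satisfy $|\partial f(x)-\partial f(x')|\le\kappa|x-x'|^{\alpha-b}$.

The hidden submanifold is the graph of some $f\in\mathcal F$. Given a thickness $r\in[0,1/8]$, let $\nu_f$ be the distribution of $(X,f(X)+rU)$, where $X$ and $U$ are independent and uniform on $[0,1]^p$ and $[-1,1]^q$. If $r>0$, then we also write $\nu_f$ for its density, which equals $(2r)^{-q}$ on a tube around the graph.

Each model has an *intensity* $\lambda$ and a *resolution* $\varepsilon$.

**Definition 2 (noise model).** Let $r>0$ and let $dW$ be white noise on $[0,1]^d$. Under $H_0$ we observe $dY=dW$. Under the alternative $f$ we observe $dY=\sqrt\lambda\,\nu_f(z)\,dz+dW$. The resolution is $\varepsilon=r$.

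The signal strength used in [1] is the $L^2$ norm of the mean, which here is $\Lambda=\lambda^{1/2}(2r)^{-q/2}$.

**Definition 3 (clutter model).** Under $H_0$ we observe $n$ independent uniform points $Z_1,\dots,Z_n\in[0,1]^d$. Under the alternative $f$, a uniformly chosen set of $m$ of them is replaced by independent draws from $\nu_f$. The intensity is $\lambda=m^2/n$ and the resolution is $\varepsilon=\max\{r,\,n^{-\alpha/(p+\alpha q)}\}$.

We assume that $n$ is large enough that $\varepsilon\le1/8$. By the definition of $\varepsilon$,
$$m^2\ge\lambda\,\varepsilon^{-q-p/\alpha},\qquad\text{with equality if }\varepsilon>r.\tag{1}$$

In either model, the minimax risk $\mathcal R$ is the infimum, over all tests, of the Type I error probability plus the largest Type II error probability over $f\in\mathcal F$. Set $\sigma=\alpha q-p$. We call the parameters *resonant* if $\sigma=0$ and $\alpha$ is an integer. Define
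$$\lambda_*=\begin{cases}\varepsilon^{\,q-p/\alpha}&\text{if }\sigma>0,\\ (\log(1/\varepsilon))^{-q}&\text{if the parameters are resonant},\\ 1&\text{otherwise.}\end{cases}$$

**Example 1.** If $\alpha=2$, then the submanifolds have bounded curvature. The sign of $\sigma$ is the sign of $2d-3p$. Curves always have $\sigma>0$, whereas surfaces in $\mathbb R^3$ are resonant. □

We will use two classical results.

**Theorem 1 ([15]).** For $0<t\le1$, the class $\mathcal F$ has a $t$-net in the supremum norm with at most $\exp(Ct^{-p/\alpha})$ elements.

**Theorem 2 ([6]).** Every section of $[-1/2,1/2]^N$ by a linear subspace of codimension $k$ has volume at most $2^{k/2}$.

Parallel sections are no larger, by Brunn's theorem. Hence, if $U$ is uniform on this cube and $\mathbf A$ is a $k\times N$ matrix of rank $k$, then $\mathbf AU$ has a density bounded by
$$2^{k/2}\det(\mathbf A\mathbf A^\top)^{-1/2}.\tag{2}$$

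## 3 Scan Tests

### 3.1 Testing with Templates

All of our tests compare the data with finitely many templates. An *$(H,V,M)$-family*, where $H\ge1$, is a set of at most $e^H$ functions $\psi:[0,1]^d\to[0,M]$ with $\int\psi\le1/2$ and $\int\psi^2\le V$. The family *matches* $f$ if one of its members satisfies $\int\psi\,d\nu_f\ge1$.

**Lemma 1.** Fix an $(H,V,M)$-family. Suppose that $\lambda\ge CVH$ and, in the clutter model, that $m\ge CMH$. Then there is a test with Type I error at most $e^{-H}\delta/2$ and with Type II error at most $\delta/2$ against every matched $f$.

**Proof.** In the noise model, reject if $\int\psi\,dY\ge\sqrt\lambda/2$ for some $\psi$. The two error probabilities are at most $e^{H-\lambda/(8V)}$ and $e^{-\lambda/(8V)}$.

In the clutter model, reject if $\sum_i(\psi(Z_i)-\int\psi)\ge m/4$ for some $\psi$. By Bernstein's inequality, the Type I error is at most $\exp(H-c\min\{\lambda/V,m/M\})$. If $\mu=\int\psi\,d\nu_f\ge1$, then under $f$ the sum has mean at least $m\mu/2$ and variance at most $nV+mM\mu$. By Chebyshev's inequality, the Type II error is at most $16V/\lambda+16M/m$. □

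### 3.2 Templates at a Fixed Scale

The following bound is the usual analysis of the scan test, as in [1, 5].

**Theorem 3.** If $\lambda\ge C\min\{1,\varepsilon^{q-p/\alpha}\}$, then $\mathcal R\le\delta$.

**Proof.** Let $t\in[\varepsilon,1/8]$. Take the indicators of the sets $\{(x,y):|y-F(x)|\le2t\}$, with $F$ ranging over the net in Theorem 1. They form a $(Ct^{-p/\alpha},(4t)^q,1)$-family that matches every $f$. Lemma 1 requires $\lambda\ge Ct^{q-p/\alpha}$ and $m\ge Ct^{-p/\alpha}$. By (1), the first condition with a larger constant implies the second. Choose $t=\varepsilon$ if $\sigma>0$ and $t=1/8$ otherwise. □

### 3.3 Templates at a Selected Scale

If $\sigma=0$, then every scale $t$ gives the same bound. We can therefore improve on Theorem 3 whenever each $f$ is unusually smooth at some scale. Integer smoothness guarantees such a scale, because the deviations from a polynomial are then square summable over scales (compare [12]).

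Suppose that the parameters are resonant and set $L=\lfloor\log_2(1/\varepsilon)/(4\alpha)\rfloor$. Both $L$ and $2^{\alpha L}$ are at most $\varepsilon^{-1/4}$. Using (1) and $p=\alpha q$, we obtain
$$r\le2^{-\alpha L}/L\qquad\text{and}\qquad m\ge(\lambda L^q)^{1/2}\,2^{pL}.\tag{3}$$
Here and in Section 4 we may assume that $L$ exceeds any given constant, since otherwise Theorem 3 gives the claimed bounds.

**Theorem 4.** If the parameters are resonant and $\lambda\ge C(\log(1/\varepsilon))^{-q/2}$, then $\mathcal R\le\delta$.

**Proof.** Extend $f$ to the torus $(\mathbb R/3\mathbb Z)^p$ with Sobolev norm $\|f\|_{H^\alpha}\le C$. Split its Fourier series into dyadic blocks $f_0,f_1,\dots$, where $f_i$ lies in a space of dimension at most $C2^{pi}$. The numbers $\beta_i=2^{\alpha i}\|f_i\|_2$ satisfy $\sum_i\beta_i^2\le C$, so $\sum_j\sum_i2^{-|i-j|}\beta_i^2\le C$. Hence some $j\in\{1,\dots,L\}$ satisfies
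$$\beta_i\le C\,2^{|i-j|/2}L^{-1/2}\quad\text{for all }i.$$

Put $t=L^{-1/2}2^{-\alpha j}$. The blocks with $i>j$ have total norm at most $Ct$. A block with $i\le j$ has norm at most $Ct\,2^{(\alpha+1/2)(j-i)}$, so it lies within $t2^{i-j}$ of one of $\exp(C2^{pi}(1+j-i))$ fixed functions. It follows that $\|f-F\|_2\le C_1t$ for one of $\exp(C2^{pj})$ fixed functions $F$, where we take $C_1\ge1$.

By Markov's inequality, $|f-F|\le2C_1t$ on at least half of $[0,1]^p$. Also $r\le t$, by (3). Thus $f$ is matched by the templates $2\cdot\mathbf 1\{|y-F(x)|\le3C_1t\}$, which form an $(H_j,Ct^q,2)$-family with $H_j=C2^{pj}\ge j$. We have $t^qH_j=CL^{-q/2}$, and (3) supplies the condition on $m$. Apply Lemma 1 for each $j$ and reject if any of the $L$ tests rejects. The Type I errors sum to at most $\delta/2$. □

## 4 Surfaces of Bounded Curvature

In this section $p=2$, $q=1$ and $\alpha=2$, so that $|\Delta f|\le2\kappa$ almost everywhere. We improve Theorem 4 by selecting locations as well as scales.

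A Lipschitz function is nearly affine where its difference quotients are nearly maximal, a principle familiar from differentiability theory; see [7]. We apply the same principle to the Laplacian. One good patch will not suffice, because locating it costs more than it reveals. We need many patches that can be described jointly at a bounded cost per patch.

### 4.1 Extremal Squares

For a dyadic square $Q\subset[0,1]^2$ of side $2^{-\ell(Q)}$, let $u(Q)$ be the average of $\Delta f$ over $Q$. Let $Q^\circ$ be the concentric square of half the side. For $\theta>0$, call $Q$ *$\theta$-extremal* if
$$u(Q')\le u(Q)+\theta\,[\ell(Q')-\ell(Q)]\quad\text{for every dyadic }Q'\subset Q.$$
Because $u$ is bounded, $u-\theta\ell$ attains its maximum over the dyadic subsquares of any given dyadic square. Every maximizer is $\theta$-extremal.

**Lemma 2.** If $Q$ is $\theta$-extremal and has side $s$, then there is a function $G_Q$, with constant Laplacian in the interior of $Q$, such that $\int_Q|f-G_Q|\le C\theta s^4$.

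**Proof.** Replacing $f$ by $s^{-2}f(x_0+s\,\cdot)$, we may suppose that $Q$ is the unit square. Let $u_k$ be the function obtained by averaging $\Delta f$ over the dyadic squares of side $2^{-k}$. The function $u(Q)+\theta k-u_k$ is nonnegative and has integral $\theta k$. Hence $\|u_k-u(Q)\|_1\le2\theta k$, and $D_k=u_k-u_{k-1}$ satisfies $\|D_k\|_1\le4\theta k$. Extend $D_k$ by zero outside $Q$.

Let $\Gamma(x)=(2\pi)^{-1}\log\|x\|_2$. Because $\nabla\Gamma$ is locally integrable,
$$\int_Q|\Gamma(x-x')-\Gamma(x-x'')|\,dx\le C|x'-x''|\quad\text{for }x',x''\in Q.$$
Since $D_k$ has mean zero on each dyadic square of side $2^{1-k}$, it follows that $\|\Gamma*D_k\|_{L^1(Q)}\le C2^{-k}\theta k$. Finally, $\sum_{k\ge1}D_k=\Delta f-u(Q)$ in $L^1(Q)$. Thus $G_Q=f-\sum_k\Gamma*D_k$ has Laplacian $u(Q)$ and satisfies the bound. □

**Lemma 3.** Let $Q$ be $\theta$-extremal and let $K\ge2$ be an integer. Then $Q^\circ$ contains $4^K/8$ disjoint dyadic squares $Q'$ that are $(1+K^{-2})\theta$-extremal and satisfy $\ell(Q')-\ell(Q)\le9K^3$.

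**Proof.** Consider the $4^K$ dyadic squares $R\subset Q$ with $\ell(R)=\ell(Q)+K$. Their deficits $u(Q)+\theta K-u(R)$ are nonnegative and have average $\theta K$. At most one eighth of the deficits exceed $8\theta K$, and one quarter of the squares lie in $Q^\circ$. We can therefore select $4^K/8$ squares $R\subset Q^\circ$ with deficit at most $8\theta K$.

In each selected $R$, choose $Q'$ to maximize $u-(1+K^{-2})\theta\ell$, and put $t=\ell(Q')-\ell(R)$. Then
$$u(R)+(1+K^{-2})\theta t\;\le\;u(Q')\;\le\;u(Q)+\theta(K+t).$$
Hence $K^{-2}\theta t\le8\theta K$, so that $t\le8K^3$. □

### 4.2 Joint Description of Patches

**Lemma 4.** Let $Q$ be the unit square and let $T\ge1$. There is a set of at most $e^{CT^2}$ polynomials, each with constant Laplacian, that has the following property. Every $G$ with constant Laplacian in the interior of $Q$ and with $\int_Q|G|\le2^T$ is within $1$ of one of these polynomials, uniformly on $Q^\circ$.

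**Proof.** Use a complex coordinate $z$ centered in $Q$. Integrating $G$ against the Laplacian of a fixed bump function shows that $a=\Delta G$ satisfies $|a|\le C2^T$. The harmonic function $G-az\bar z/4$ has $L^1$ norm at most $C2^T$. By the mean value property, it is bounded by $C2^T$ on the disk of radius $0.45$. Its expansion in the real and imaginary parts of $(z/0.45)^k$ therefore has coefficients bounded by $C2^T$.

On $Q^\circ$, the modulus of $z/0.45$ is less than $0.8$. It suffices to retain the first $CT$ terms and to round their coefficients, and $a$, to multiples of $c/T$. □

**Lemma 5.** For each sufficiently large $L$, there are an integer $N\ge1$ and a collection of at most $e^{CN}$ lists $(R_i,F_i)_{i=1}^N$ with the following properties. In each list, the $R_i\subset[0,1]^2$ are disjoint squares with sides $s_i\ge2^{-L}$, and the $F_i$ are polynomials. For every $f\in\mathcal F$, some list satisfies
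$$\int_{R_i}|f-F_i|\le C_1s_i^4/L\qquad\text{for }i=1,\dots,N,$$
where $C_1\ge1$ is a constant.

**Proof.** *Selecting the squares.* Put $\theta_0=8\kappa/L$ and choose a dyadic square that maximizes $u-\theta_0\ell$. Comparison with $[0,1]^2$ shows that it has $\ell\le L/2$. Let $K_0=\lceil\log_2L\rceil$. For $K=K_0,K_0-1,\dots,2$ in turn, replace each current square by the $4^K/8$ squares supplied by Lemma 3.

Because $\prod_{K\ge2}(1+K^{-2})<2$, every square produced is $2\theta_0$-extremal. Every square has $\ell\le L/2+9K_0^4\le L-1$. The final number of squares is
$$N=\prod_{K=2}^{K_0}(4^K/8)\ge L^2/8.$$
Each stage at least doubles the number of squares, so stage $K$ produces at most $2^{2-K}N$ of them.

*Selecting the polynomials.* To each square $Q$ in this construction, of side $s$, we attach a polynomial $F_Q$ with constant Laplacian such that $|G_Q-F_Q|\le s^2/L$ on $Q^\circ$. By Lemma 2, this implies that
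$$\int_{Q^\circ}|f-F_Q|\le Cs^4/L,\tag{4}$$
with the same constant at every stage.

For the initial square, $\int_Q|G_Q|\le Cs^2\le CL2^L\cdot s^4/L$. After rescaling, Lemma 4 with $T=CL$ provides $F_Q$. There are at most $e^{CL^2}$ possibilities for $(Q,F_Q)$.

Now let $Q'\subset Q^\circ$, of side $s'$, be produced from $Q$ at stage $K$. By (4) and Lemma 2,
$$\int_{Q'}|G_{Q'}-F_Q|\le Cs^4/L\le C\,16^{9K^3}(s')^4/L.$$
The function $G_{Q'}-F_Q$ has constant Laplacian, so Lemma 4 with $T=CK^3$ provides $F_{Q'}-F_Q$. Given $(Q,F_Q)$, there are at most $e^{CK^6}$ possibilities for $(Q',F_{Q'})$.

*Counting.* As $f$ varies, the logarithm of the number of possible outcomes is at most
$$CL^2+\sum_{K\ge2}2^{2-K}N\cdot CK^6\le CN.$$
The list consists of the pairs $(Q^\circ,F_Q)$ for the final squares $Q$. □

### 4.3 Templates on Selected Patches

**Theorem 5.** If $(p,q,\alpha)=(2,1,2)$ and $\lambda\ge C/\log(1/\varepsilon)$, then $\mathcal R\le\delta$.

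**Proof.** For each list in Lemma 5, define
$$B_i=\{(x,y)\in R_i\times[0,1]:|y-F_i(x)|\le3C_1s_i^2/L\},\qquad \psi=\frac2N\sum_{i=1}^Ns_i^{-2}\,\mathbf 1_{B_i}.$$
If the list approximates $f$, then $|f-F_i|\le2C_1s_i^2/L$ on at least half of $R_i$. By (3), $r\le s_i^2/L$. Hence $\nu_f(B_i)\ge s_i^2/2$ and $\int\psi\,d\nu_f\ge1$.

The $B_i$ are disjoint and have volumes at most $6C_1s_i^4/L$. Consequently
$$\int\psi\le\frac{C}{NL}\le\frac12,\qquad\int\psi^2\le\frac{C}{NL},\qquad\psi\le\frac{2\cdot4^L}{N}.$$
With $H=CN$, Lemma 1 requires $\lambda\ge C/L$ and $m\ge C4^L$. By (3), the first condition with a larger constant implies the second. □

## 5 Analysis of a Random Submanifold

We return to general $p$, $q$ and $\alpha$. To prove that detection is impossible, we need a random $f$ whose values at any finite set of points are hard to predict jointly.

### 5.1 Function Structure

Fix a smooth $\phi:\mathbb R^p\to[0,1]$ that equals $1$ on $[-1,1]^p$ and vanishes outside $(-2,2)^p$. For $i\ge0$, let $s_i=4^{-i-3}$. For $z\in s_i\mathbb Z^p\cap[0,1]^p$, define
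$$\phi_{i,z,0}(x)=\phi\Big(\frac{x-z}{s_i}\Big),\qquad\phi_{i,z,l}(x)=\frac{x_l-z_l}{s_i}\,\phi_{i,z,0}(x),\quad l=1,\dots,p.$$
The first function perturbs heights and the others perturb slopes. Given amplitudes $a_i\in(0,1]$, set
$$\xi=\sum_{i\ge0}a_i4^{-\alpha i}\sum_{z,l}U_{i,z,l}\,\phi_{i,z,l},$$
where the $U_{i,z,l}$ are independent and uniform on $[-1/2,1/2]$. The $q$ coordinates of $f$ are independent copies of $1/2+c_0\xi$.

**Lemma 6.** Suppose that $\alpha$ is not an integer, or that $\sum_ia_i\le C$. If $c_0$ is a sufficiently small constant, then $f\in\mathcal F$ for every realization.

**Proof.** The supports at each level have bounded overlap. Hence the derivatives of order $k\le b+1$ of the $i$th term of $\xi$ are bounded by $Ca_i4^{(k-\alpha)i}$. These bounds are summable in $i$ for $k\le b$. Over a distance $t$, a derivative of $\xi$ of order $b$ changes by at most
$$C\sum_ia_i4^{-(\alpha-b)i}\min\{1,4^it\}.$$
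This is at most $Ct^{\alpha-b}$ if $\alpha-b<1$, and at most $Ct\sum_ia_i$ if $\alpha-b=1$. □

### 5.2 Tree Structure

Let $T$ be a list of $k$ distinct points in $[0,1]^p$. We organize $T$ by nested nets, as in Christ's construction of dyadic cubes [11]. All choices and ties are resolved by position in the list.

Let $T_0$ consist of the first point. For $j\ge1$, extend $T_{j-1}$ greedily to a maximal subset $T_j\subset T$ whose pairwise distances exceed $4^{-j}$. The *level* $j(x)$ is the first $j$ for which $x\in T_j$. If $j(x)\ge1$, then the *parent* $\hat x$ is the point of $T_{j(x)-1}$ nearest to $x$, and
$$4^{-j(x)}<|x-\hat x|\le4^{1-j(x)}.\tag{5}$$

Order the points by level. This also orders the children of each point. Let $i(x)$ be the level of the sibling immediately preceding $x$, or the level of $\hat x$ if $x$ is the first child. The *wait* of $x$ is $w(x)=j(x)-i(x)\ge0$. For the root, set $i=j=w=0$.

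**Lemma 7.** Every point that precedes $x$, other than $\hat x$, is at distance more than $4^{-i(x)}/16$ from $x$.

**Proof.** Write $i=i(x)$. All preceding points lie in $T_{j(x)}$, which settles the case $w(x)\le2$. If $w(x)\ge3$, then $|x-\hat x|\le4^{-i}/16$ by (5). It therefore suffices to show that a point $z\ne\hat x$ with $|z-\hat x|<4^{-i}/6$ cannot precede $x$.

Follow parents from $z$ until first reaching a point $z'\in T_{i+1}$, allowing $z'=z$. By (5), $|z-z'|\le\sum_{j\ge i+2}4^{1-j}=4^{-i}/3$. Hence $|z'-\hat x|<4^{-i}/2$. Because $\hat x\in T_i$, it is the unique point of $T_i$ nearest to $z'$. So either $z'=\hat x$, or $z'$ is a child of $\hat x$ of level $i+1$.

In both cases, $z$ equals or descends from a child of $\hat x$ whose level exceeds $i$. The children that precede $x$ have level at most $i$. Thus neither that child nor $z$ precedes $x$. □

The *shape* $\tau$ of $T$ is its ordered rooted tree together with the waits. The shape determines all of the levels. Write $g(\tau)=\sum_xw(x)$ for the total wait. There are at most $4^k$ ordered rooted trees on $k$ vertices, so for every $\eta>0$,
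$$\sum_{\tau\text{ with }k\text{ vertices}}4^{-\eta g(\tau)}\le\Big(\frac4{1-4^{-\eta}}\Big)^k.\tag{6}$$

### 5.3 Probability Structure

Let $\mathrm{vol}(\tau)$ be the probability that $k$ independent uniform points have shape $\tau$. There are $k!$ ways to assign the points to the vertices, and (5) confines each point to a cube around its parent. Hence
$$\mathrm{vol}(\tau)\le k!\prod_x8^p\,4^{-pj(x)}.\tag{7}$$

Fix an integer $J$. Set $t(x)=j(x)-J$, write $t_+=\max\{t,0\}$, and define
$$h(\tau)=\sum_xt(x),\qquad v(\tau)=\sum_xt(x)_+.$$
The next lemma limits how tightly any subset of a uniform sample can cluster.

**Lemma 8.** Let $\eta,\delta\in(0,1)$. There is a constant $A=A(p,\eta,\delta)$ with the following property. If $m\le4^{pJ}$ independent uniform points are drawn from $[0,1]^p$, then, with probability at least $1-\delta$, every nonempty sublist has a shape that satisfies
$$h\le\eta g+Ak\qquad\text{and}\qquad v\le2g+Ak,\tag{8}$$
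where $k$ is the length of the sublist.

**Proof.** Let $P_\tau$ be the probability that some sublist has shape $\tau$. By (7),
$$P_\tau\le\binom mk\mathrm{vol}(\tau)\le C^k4^{-ph}.$$

For a second bound, let $e(x)$ be the level of the last child of $x$, or $j(x)$ if $x$ has no children. The waits of the children of $x$ sum to $e(x)-j(x)$, so $\sum_x[e(x)-j(x)]=g$. Record, for each vertex $x$, the cell that contains it in the grid of mesh $4^{-e(x)}$.

The root has $4^{pe(x)}$ possible cells. For any other $x$, the cell of $\hat x$ has side at most $4^{-j(x)}$. Given that cell, (5) leaves at most $C4^{p[e(x)-j(x)]}$ possible cells for $x$. There are thus at most $C^k4^{pg}$ possible records. For a fixed record, the cells of the vertices with $t(x)>0$ contain distinct sample points with probability at most $\prod_{t(x)>0}m4^{-pj(x)}\le4^{-pv}$. Therefore
$$P_\tau\le C^k4^{p(g-v)}.$$

If $\tau$ violates (8), then one of these two bounds gives $P_\tau\le C^k4^{-pAk}4^{-p\eta g}$. Sum over $\tau$ using (6), sum over $k\ge1$, and take $A$ large. □

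### 5.4 Joint Densities

Draw $f$ as in Section 5.1, then draw $k$ independent points from $\nu_f$. Write $T$ for the list of their first components and $y\in\mathbb R^{qk}$ for the list of their second components. We bound the density of $y$ given $T$ through successive prediction errors, as in Berman's theory of local nondeterminism [9]. The feature that we need is a gain that is exponential in the waits.

**Theorem 6.** For every $r\ge0$ and every list $T$ of distinct points, $y$ has a conditional density $\pi_k(T,y)$, and
$$\pi_k(T,y)\le\prod_{x\in T}C\max\Big\{r,\;a_{i(x)}\,4^{-\alpha j(x)+(\alpha-1)w(x)}\Big\}^{-q}.$$

**Proof.** The $q$ coordinates are independent, so we may take $q=1$. Condition on the coefficients at levels above $\max_xj(x)$. Then $y$ is a constant plus $\mathbf AU$, where $U$ is uniform on a finite-dimensional cube of side $1$. The matrix $\mathbf A$ has one row for each $x\in T$ and one column for each remaining coefficient. It also has one column for each $x$ that represents the thickness, with entry $2r$ in row $x$ and zeros elsewhere.

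The quantity $\det(\mathbf A\mathbf A^\top)^{1/2}$ is the product, over $x$, of the distance from row $x$ to the span of the preceding rows. Each distance is at least $2r$. By (2), it remains to show that it is also at least $c\,a_i4^{-\alpha i-w(x)}$, where $i=i(x)$, because $-\alpha i-w=-\alpha j+(\alpha-1)w$.

Choose a grid point $z$ of level $i$ with $|x-z|\le s_i$. The functions $\phi_{i,z,l}$ vanish at distance more than $3s_i$ from $x$, and $3s_i<4^{-i}/16$. By Lemma 7, they vanish at every preceding point except possibly $\hat x$.

If $x$ is the root or $|x-\hat x|>3s_i$, put $\chi=\phi_{i,z,0}$, so that $\chi(x)=1$. Otherwise choose $l$ with $|x_l-\hat x_l|=|x-\hat x|$ and put
$$\chi=\phi_{i,z,l}-\frac{\hat x_l-z_l}{s_i}\,\phi_{i,z,0}.$$
Then $\chi(\hat x)=0$, and $|\chi(x)|=|x-\hat x|/s_i\ge4^{-w(x)}$ by (5).

In either case the coefficient vector of $\chi$ has Euclidean norm at most $5$ and is orthogonal to all preceding rows. Its inner product with row $x$ has absolute value at least $c_0a_i4^{-\alpha i-w(x)}$. This gives the required distance. □

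## 6 Detection Thresholds

### 6.1 A Bound for All Tests

We use the second moment method, with truncation when the submanifold is thin; see [14] for this standard technique.

**Theorem 7.** In both models, and for all $p,q\ge1$ and $\alpha>1$, if $\lambda\le c\lambda_*$ then $\mathcal R\ge1-\delta$.

**Proof.** *Choice of amplitudes.* Let $J\ge1$ be the smallest integer with $4^{-\alpha J}\le\varepsilon$. Put $\gamma=(\alpha-1)q>0$. Fix $\eta\in(0,1)$ so small that $\eta(5q+|\sigma|)\le\gamma/2$ and, if $\sigma\ne0$, that $\eta q\le|\sigma|$. Choose
$$a_i=\begin{cases}4^{-\eta|i-J|}&\text{if }\sigma>0,\\ J^{-1}4^{-\eta(i-J)_+}&\text{if the parameters are resonant},\\ 1&\text{if }\sigma=0\text{ and }\alpha\text{ is not an integer},\\ 4^{-\eta i}&\text{if }\sigma<0.\end{cases}$$
Lemma 6 applies in each case, with $c_0$ independent of $J$.

Set $\zeta=(\sigma-\eta q)_+$. For a vertex with level $j=J+t$, wait $w$, and $i=j-w$, we claim that
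$$a_i^{-q}4^{\sigma j}\le C\lambda_*^{-1}\,4^{\eta qw+\zeta t+2\eta qt_+}.\tag{9}$$
If $\sigma>0$, use $|i-J|\le w+2t_+-t$ and $4^{\sigma J}\le C\lambda_*^{-1}$. In the resonant case, use $(i-J)_+\le t_+$ and $J^q\le C\lambda_*^{-1}$. In the remaining cases the left side is at most $1$.

Because $T$ is uniform, $\pi_k$ is also the joint density of the $k$ points. Since $\pi_k(T,\cdot)$ integrates to $1$, Theorem 6 and (7) give
$$\int_{\{T\text{ has shape }\tau\}}\pi_k^2\le k!\,C^k\prod_x\Phi(x),\qquad\Phi=\min\big\{4^{-pj}r^{-q},\;a_i^{-q}4^{\sigma j-\gamma w}\big\}.\tag{10}$$
The first term of the minimum is infinite if $r=0$.

Let $\mathcal L$ be the likelihood ratio of the mixture over $f$ with respect to $H_0$. Then $\mathcal R\ge1-\frac12E_0|\mathcal L-1|$.

*Case 1: $r=\varepsilon$.* This case includes the noise model. There, with $f'$ an independent copy of $f$,
$$E_0\mathcal L^2=E\exp\Big(\lambda\int\nu_f\nu_{f'}\Big)=1+\sum_{k\ge1}\frac{\lambda^k}{k!}\int\pi_k^2.\tag{11}$$
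In the clutter model, $\mathcal L$ is the average of $\pi_m(Z_S)$ over the index sets $S$ of size $m$. If two such sets share $k$ indices, then integrating out the unshared points gives $E_0[\pi_m(Z_S)\pi_m(Z_{S'})]=\int\pi_k^2$, interpreted as $1$ for $k=0$. Two independent random sets share $k$ indices with probability at most $\binom mk(m/n)^k\le\lambda^k/k!$. Hence the right side of (11) bounds $E_0\mathcal L^2$ in this model too.

Since $r\ge4^{-\alpha J}$ and $4^{\sigma J}\le C\lambda_*^{-1}$, inequality (9) yields
$$\Phi\le C\lambda_*^{-1}\min\big\{4^{-pt},\;4^{\beta t_+-\gamma w/2}\big\},\qquad\beta=\zeta+2\eta q.$$
If $t\le0$, use the second term. If $t>0$, use the geometric mean of the two terms with weights $\beta/(p+\beta)$ and $p/(p+\beta)$. Either way,
$$\Phi\le C\lambda_*^{-1}4^{-\gamma'w},\qquad\gamma'=\frac{\gamma p}{2(p+\beta)}>0.$$
Summing (10) over shapes with (6), we obtain $\int\pi_k^2\le k!\,(C/\lambda_*)^k$. Therefore $E_0\mathcal L^2-1\le\sum_{k\ge1}(C\lambda/\lambda_*)^k$, which is at most $\delta^2$ if $c$ is small. The Cauchy–Schwarz inequality completes this case.

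*Case 2: $r<\varepsilon$.* This occurs only in the clutter model. We may assume that $\lambda\le\lambda_*$, and in every regime $\lambda_*\le\varepsilon^{q-p/\alpha}$. Equality in (1) then gives $m\le\varepsilon^{-p/\alpha}\le4^{pJ}$.

Apply Lemma 8 with error probability $\delta'=\delta^2/3$. Define $\tilde{\mathcal L}\le\mathcal L$ by retaining the term $\pi_m(Z_S)$ only if every nonempty sublist of the first components of $Z_S$ satisfies (8). Then $E_0\tilde{\mathcal L}\ge1-\delta'$.

To bound $E_0\tilde{\mathcal L}^2$, discard every restriction except the one on the sublist indexed by $S\cap S'$, and integrate out the unshared points as before. This gives
$$E_0\tilde{\mathcal L}^2\le1+\sum_{k\ge1}\frac{\lambda^k}{k!}\int_{\{T\text{ satisfies (8)}\}}\pi_k^2.$$
For a shape that satisfies (8), inequality (9) and the choice of $\eta$ give
$$\prod_x\Phi(x)\le(C/\lambda_*)^k\,4^{-(\gamma-\eta q)g+\zeta h+2\eta qv}\le(C/\lambda_*)^k\,4^{(\zeta+2\eta q)Ak}\,4^{-\gamma g/2}.$$
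By (10) and (6), $E_0\tilde{\mathcal L}^2\le1+\sum_{k\ge1}(C\lambda/\lambda_*)^k\le1+\delta'$ if $c$ is small. Hence $E_0(\tilde{\mathcal L}-1)^2\le3\delta'$, and
$$E_0|\mathcal L-1|\le E_0(\mathcal L-\tilde{\mathcal L})+E_0|\tilde{\mathcal L}-1|\le\delta'+\sqrt{3\delta'}\le2\delta.\qquad\square$$

The model in [1] is discrete, and Theorem 7 carries over to it. There one observes independent normal variables of unit variance at $N$ nodes. The nodes are evenly spread, in the sense that a ball of radius $\rho\in[r,1]$ contains order $N\rho^d$ of them. Under the alternative, the mean is $\Lambda(\#K_f)^{-1/2}$ on the set $K_f$ of nodes within distance $r$ of the graph, and $\#K_f\ge cNr^q$.

Partition $[0,1]^p$ into cubes with side of order $r$. Above each cube, $K_f$ has at most $CNr^d$ nodes. If one of them belongs to $K_{f'}$, then $|f-f'|\le C_2r$ throughout that cube, for a constant $C_2$. Thus
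$$\frac{\#(K_f\cap K_{f'})}{(\#K_f\,\#K_{f'})^{1/2}}\le C\int\mathbf 1\{|f-f'|\le C_2r\}\,dx\le Cr^q\int\nu_f\nu_{f'},$$
where the last densities have thickness $C_2r$. The second moment in the discrete model is therefore bounded by (11) with $\lambda=C\Lambda^2r^q$. The same lower bound follows whenever $C_2r\le1/8$.

### 6.2 Comparison of the Bounds

Theorems 3, 4, 5 and 7 together give our main result.

**Theorem 8.** Let $p,q\ge1$, $\alpha>1$, $\kappa>0$ and $\delta\in(0,1)$. There are constants $c,C>0$, depending only on these quantities, such that the following statements hold in both the noise model and the clutter model.

1. Suppose that the parameters are not resonant, or that $(p,q,\alpha)=(2,1,2)$. Then $\mathcal R\ge1-\delta$ if $\lambda\le c\lambda_*$, and $\mathcal R\le\delta$ if $\lambda\ge C\lambda_*$.
2. In every other resonant case, $\mathcal R\ge1-\delta$ if $\lambda\le c(\log(1/\varepsilon))^{-q}$, and $\mathcal R\le\delta$ if $\lambda\ge C(\log(1/\varepsilon))^{-q/2}$.

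**Example 1 (continued).** For submanifolds of bounded curvature, the thresholds have the following exact orders.

| Submanifold | Signal strength $\Lambda$ in noise | Number of points $m$ in clutter, $r=0$ |
|---|---|---|
| curve in $\mathbb R^2$ | $r^{-1/4}$ | $n^{1/3}$ |
| curve in $\mathbb R^3$ | $r^{-1/4}$ | $n^{1/5}$ |
| surface in $\mathbb R^3$ | $(r\log(1/r))^{-1/2}$ | $(n/\log n)^{1/2}$ |
| dimension $p<2d/3$ in $\mathbb R^d$ | $r^{-p/4}$ | $n^{p/(2d-p)}$ |
| dimension $p>2d/3$ in $\mathbb R^d$ | $r^{-(d-p)/2}$ | $n^{1/2}$ |

The first two rows remove the logarithmic factor from [1, Proposition 3]. For the question left open there, Theorem 8 shows that the scan rate $r^{-p/4}$ is the minimax rate if and only if $p<2d/3$. □

## 7 Discussion

Fitting a submanifold and testing along the fit is optimal when the codimension is large relative to the dimension. In that regime no other test, however indirect its evidence, improves the rate. When the codimension is small, a submanifold becomes detectable from its coarse features alone. On the boundary between these regimes, integer smoothness forces every submanifold to be unusually regular at some scale or in some places, and a good test must look there.

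Our results are exact up to constants for every $\alpha>1$ in ambient dimension at most $3$, and for bounded curvature in ambient dimension at most $5$. We have not determined the power of the logarithm in the remaining resonant cases. Section 4 depends on maximizing a single elliptic expression, $\Delta f$. When $q\ge2$, the Laplacians of the different coordinates need not be nearly maximal at the same places.

The assumption $\alpha>1$ enters the lower bound through the gain $4^{(\alpha-1)w}$ in Theorem 6, which makes the sum over shapes converge. This gain disappears for Lipschitz submanifolds, so our results do not cover the lattice paths studied in [2, 10]. Finally, our tests search large families of templates, and we have not considered their computational cost. It would be useful to know whether the approximation networks of [5] can attain the same thresholds in polynomial time when $p\ge2$.
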